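# Linear programming with interval right-hand sides: a short hardness proof for the worst optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear programs with equality constraints and nonnegative variables in which each right-hand side ranges over an interval. It is known that the worst optimal value of such a program is NP-hard to compute. We prove this by a direct reduction from the independent set problem, with one equation per vertex. The proof consists of one exchange argument and uses neither duality nor any property of extreme scenarios. It gives strong NP-hardness even when all coefficients are 0 or 1, all intervals are $[0,1]$, and every scenario has a nonempty bounded feasible set.

**Keywords:** linear programming, interval right-hand side, worst optimum, independent set, complexity theory.

## 1 Problem statement

When the right-hand sides of a linear program are known only up to intervals, a natural measure of risk is the largest value that the optimal cost can take. Let $A$ be a rational matrix with $m$ rows, let $c$ be a rational cost vector, and let $\underline b\le\overline b$ be rational vectors. Each $b\in[\underline b,\overline b]$ is called a *scenario* and defines the program

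$$(P^b)\begin{cases}\min & cx\\ \text{s.t.} & Ax=b\\ & x\ge 0.\end{cases}$$

Writing $v(\cdot)$ for optimal values, the *worst optimum problem* is to compute the value of

$$(W)\begin{cases}\max & v(P^b)\\ \text{s.t.} & \underline b\le b\le\overline b.\end{cases}$$

The main theorem of Gabrel, Murat and Remli [4, Theorem 5] states that $(W)$ is NP-hard. They work under the following assumption, which we keep:

$$(H)\qquad\text{for every scenario } b,\text{ the feasible set of }(P^b)\text{ is nonempty and bounded.}$$

In this paper, we give a simpler proof of that theorem. A set of vertices of a graph $G$ is *independent* if no edge has both ends in it, and $\alpha(G)$ denotes the largest size of such a set. The proof uses only one outside fact: given a simple graph $G$ and an integer $k$, deciding whether $\alpha(G)\ge k$ is NP-complete. This is Karp's clique problem [7] in the complement graph.

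In Section 2, we review the earlier proofs. In Section 3, we give the reduction. In Section 4, we apply the same idea to interval objective functions.

## 2 Hardness of the worst optimum: earlier results

### 2.1 Proofs by duality

In [4], strong duality turns $(W)$ into a bilinear program. After a translation, this program expresses the maximum regret of a given solution of a linear program with interval costs. Hardness then comes from a theorem of Averbakh and Lebedev [1], where the combinatorial work is done.

An older proof is due to Rohn [11]. In the form found in [3], this approach goes from the maximum cut problem to the matrix norm $\|\cdot\|_{\infty,1}$, then to the solvability of systems $\|M\lambda\|_\infty\le1$, $\|\lambda\|_1\ge1$, and finally, by duality, to $(W)$. A short account of the last step appears in the proof of [6, Proposition 4].

### 2.2 Combinatorial reductions

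The shortest earlier route that we know rests on the fact that $\sum_{\{i,j\}\in E}|b_i-b_j|$ is convex in $b$. Its maximum over the unit cube is therefore attained at a 0–1 vector and equals the size of a maximum cut. Kasperski and Zieliński [8, Section 2] use this fact for the regret criterion. To obtain from it an instance of $(W)$ satisfying $(H)$, one copies $b$ into variables, linearizes an absolute value for each edge, and bounds the auxiliary variables. The proof below needs none of these constructions, nor the convexity step.

A related problem, studied by Hladík [5], allows infeasible scenarios and maximizes over the feasible ones only. For this variant, Rada et al. [10, Theorem 10] give a short reduction from the longest path problem, after proving an integrality theorem for worst scenarios. Their instances have infeasible scenarios, so they do not satisfy $(H)$.

### 2.3 Fractional matchings

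The ingredients of our proof are classical. The linear program is the fractional $b$-matching problem, written with slack variables. Its link with vertex covers, and hence with independent sets, is well known (see, for example, Behrend [2]). The exchange argument is the fractional form of the textbook observation that the vertices missed by a maximal matching are independent. Our contribution is to let $b$ range over the unit cube and obtain a reduction to $(W)$. We know of no earlier occurrence of this reduction.

## 3 Worst optimal solution: the case of equality constraints

### 3.1 The reduction

**Theorem 1** *$(W)$ is strongly NP-hard. This remains true for instances that satisfy $(H)$ and in which $A$ and $c$ have entries in $\{0,1\}$, each column of $A$ has at most two nonzero entries, and every interval is $[0,1]$.*

**Proof 1** Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,m\}$. Take a variable $y_i$ for each vertex and a variable $z_e$ for each edge. For $b\in[0,1]^m$, consider

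$$(P_G^b)\begin{cases}\min & \displaystyle\sum_{i\in V}y_i\\[2mm] \text{s.t.} & \displaystyle y_i+\sum_{e\in E:\ i\in e}z_e=b_i\qquad i\in V\\[2mm] & y\ge0,\ z\ge0.\end{cases}$$

This instance is built in polynomial time and its data have the stated form. The point $(y,z)=(b,0)$ is feasible, and the constraints keep every variable in $[0,1]$. So $(H)$ holds and every scenario has an optimal solution. We claim that

$$\max_{b\in[0,1]^m}v(P_G^b)=\alpha(G).\tag{1}$$

- *No scenario has value above $\alpha(G)$.* Let $(y,z)$ be optimal for a scenario $b$. Suppose that an edge $e=\{i,j\}$ has $\delta=\min\{y_i,y_j\}>0$. Subtracting $\delta$ from $y_i$ and $y_j$ and adding $\delta$ to $z_e$ preserves feasibility and lowers the cost by $2\delta$, a contradiction. Hence $\{i:y_i>0\}$ is independent. Since each $y_i\le1$, the cost is at most $\alpha(G)$.

- *Some scenario has value $\alpha(G)$.* Let $S$ be a largest independent set. Put $b_i=1$ for $i\in S$ and $b_i=0$ otherwise. Every edge $e$ has an end outside $S$, and the equation of that end forces $z_e=0$. Thus $(b,0)$ is the only feasible point, and its cost is $|S|=\alpha(G)$.

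By (1), the worst optimum is at least $k$ if and only if $\alpha(G)\ge k$. All data of the instance are 0 or 1, and we may take $k\le m$, so the hardness is strong. ∎

**Remark 1** In [4], the program is first displayed without sign constraints, and $x\ge0$ is added for Theorem 5. Theorem 1 covers this case, and hence any model that allows both free and nonnegative variables. Some sign constraints are needed. If all variables are free, $(H)$ gives $\ker A=\{0\}$, so $c=\lambda^tA$ for some vector $\lambda$. Then $v(P^b)=\lambda^tb$, which can be maximized one coordinate at a time.

### 3.2 Approximation

Since (1) is an equality, hardness of approximation transfers as well. Zuckerman [12] proves that, for every $\varepsilon>0$, it is NP-hard to approximate the clique number of an $m$-vertex graph within a factor $m^{1-\varepsilon}$. Applying (1) to the complement graph gives the following.

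**Corollary 1** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $v(W)$ within a factor $m^{1-\varepsilon}$, where $m$ is the number of equality constraints. This holds under all the restrictions of Theorem 1.*

## 4 Duality and robustness

This section is not needed for Theorem 1. It shows that the same idea also proves the other hardness theorem of [4], as well as the result of [1] on which that paper relies.

The dual of $(P_G^b)$ maximizes $b^t\lambda$ subject to $\lambda_i\le1$ for each vertex and $\lambda_i+\lambda_j\le0$ for each edge. Adding lower bounds gives the polytope

$$\Lambda_G=\{\lambda\in[-1,1]^m:\ \lambda_i+\lambda_j\le0\ \text{ for all }\{i,j\}\in E\},$$

which contains $0$. Up to the substitution $\lambda_i=2u_i-1$, it is the usual edge relaxation of the independent set problem (see Nemhauser and Trotter [9]).

Consider the maximization of $b^t\lambda$ over a nonempty polytope $\Lambda$ given by inequalities, where the objective vector $b$ ranges over $[\underline b,\overline b]$. The *best case value* and the *maximum regret* of a solution $\lambda\in\Lambda$ are

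$$f_{\mathrm{BES}}(\lambda)=\max_{\underline b\le b\le\overline b}b^t\lambda,\qquad f_{\mathrm{REG}}(\lambda)=\max_{\underline b\le b\le\overline b}\ \max_{\mu\in\Lambda}\ b^t(\mu-\lambda).$$

**Theorem 2** *With variables unrestricted in sign, the following problems are strongly NP-hard, even when every interval is $[0,1]$:*

1. *finding a solution that maximizes $f_{\mathrm{BES}}$ over $\Lambda$ (compare [4, Theorem 6]);*
2. *computing $f_{\mathrm{REG}}(\lambda)$ for a given $\lambda\in\Lambda$ (compare [1]).*

**Proof 2** Take $\Lambda=\Lambda_G$. Since $b$ ranges over $[0,1]^m$, we have

$$f_{\mathrm{BES}}(\lambda)=\sum_{i\in V}\max\{\lambda_i,0\}.\tag{2}$$

For $\lambda\in\Lambda_G$, the set $\{i:\lambda_i>0\}$ is independent and each $\lambda_i\le1$, so $f_{\mathrm{BES}}(\lambda)\le\alpha(G)$. The vector equal to $1$ on a largest independent set and to $-1$ elsewhere lies in $\Lambda_G$ and attains this bound. Evaluating (2) at any maximizer therefore gives $\alpha(G)$, which proves the first claim. The second follows from

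$$f_{\mathrm{REG}}(0)=\max_{\mu\in\Lambda_G}f_{\mathrm{BES}}(\mu)=\alpha(G).\qquad∎$$

## 5 Conclusion

The worst optimum problem is hard because, over all vertex capacities in $[0,1]$, the largest total slack left by an optimal fractional matching is the independence number of the graph. The table below collects the three reductions, in each of which every interval is $[0,1]$.

| Problem | Uncertain data | Instance | Value | Complexity |
|---|---|---|---|---|
| worst optimum, with $Ax=b$, $x\ge0$ and $(H)$ | right-hand sides | $(P_G^b)$ | $\alpha(G)$ | strongly NP-hard |
| best case criterion, free variables | objective | $\Lambda_G$ | $\alpha(G)$ | strongly NP-hard |
| maximum regret of a given solution, free variables | objective | $\Lambda_G$, $\lambda=0$ | $\alpha(G)$ | strongly NP-hard |
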